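# Blind Search Matches Embedded Bandits up to a Tight Factor of $\sqrt d\,\log(R/r)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The EmbeddedHunter algorithm draws a fresh random embedding for every function evaluation and uses a hierarchical bandit to decide which low-dimensional point to embed next. This paper asks how much such decisions can be worth. The baseline is a blind search that ignores all function values and draws the norm of its point log-uniformly. For every objective of effective dimension $d$ and every accuracy, it needs at most $O(\sqrt d\log(4R/r))$ times the expected number of evaluations of any embedded bandit with norms between $r$ and $R$. The bound holds in every ambient dimension and for every orientation of the effective subspace, and it accounts for the Euclidean projection onto the box. A matching lower bound holds on convex Lipschitz functions. The main tool is a pointwise inequality between the laws, at three nearby scales, of a $d$-dimensional linear image of a clipped Gaussian vector.

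## Introduction

**Problem.** Consider minimizing a black-box function $f$ over $\mathcal X=[-1,1]^n$, with minimum value $f^*$. Al-Dujaili and Suresh (2017) proposed to search through the stochastic function $f(\mathcal P_{\mathcal X}(A\mathbf y))$. Here $\mathbf y$ is a low-dimensional point, $A$ has independent $\mathcal N(0,1/n)$ entries, and $\mathcal P_{\mathcal X}$ clips each coordinate to $[-1,1]$. Their algorithm, EmbeddedHunter, redraws $A$ at every evaluation and uses a search tree to allocate evaluations among points of different norms.

Call any procedure of this kind an *embedded bandit*: at step $t$ it chooses $\mathbf y_t$ from the past, and then evaluates $f(\mathcal P_{\mathcal X}(A_t\mathbf y_t))$ with a fresh matrix $A_t$. Its performance is measured by $T_\epsilon$, the number of evaluations until a value of at most $f^*+\epsilon$ is seen. How much faster can an embedded bandit be than a search that never looks at a function value?

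**Related Work.** Two lines of work are relevant.

*Random embedding* methods usually optimize within one embedding at a time (Wang et al. 2013; Qian and Yu 2016). The box is a known obstacle to their analysis. Binois, Ginsbourger, and Roustant (2020) replace the projection by a different map, and Cartis, Massart, and Otemissov (2023) impose the box as a constraint. To our knowledge, embedded bandits have not been compared theoretically with a non-adaptive baseline.

*Scale selection* has been studied in random search. Meunier et al. (2020) determine the best order of the Gaussian scale for the sphere function. Hedging over many scales appears in Dietzfelbinger et al. (2010), Doerr et al. (2017), and Golovin et al. (2020). Nishihara, Lopez-Paz, and Bottou (2016) show that no policy always matches the best of several arbitrary sampling distributions.

The closest tool comes from universal coding. The log-uniform mixture of centered isotropic Gaussians on $\mathbb R^k$ dominates each component up to a factor of order $\sqrt k$ per unit of log-scale (see Shtarkov 1987; Rissanen 1996). For our question this gives a factor $\sqrt n$. It gives $\sqrt d$ if the projection is ignored or the effective subspace is axis-aligned. In general, clipping acts on all $n$ coordinates before they are mixed, and the calculation does not reduce to $d$ dimensions.

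**Our Contributions.** We replace $\sqrt n$ by $\sqrt d$ for all subspaces and all scales (Theorem 2). It follows that blind search is within a factor $O(\sqrt d\log(4R/r))$ of every embedded bandit, even one that knows $f$ (Theorem 3). For $2r\le R\le\sqrt n/2$, this factor is optimal up to a universal constant (Theorem 4).

The next section reduces the question to one about clipped Gaussians. The algorithm and the two bounds follow. The main lemma is proved in the supplemental material.

## Fresh Embeddings Meet Random Search

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. For $B\in\mathbb R^{d\times n}$ with columns $b_i$, write $B_Sx=\sum_{i\in S}b_ix_i$. A *test function* $\phi$ on $\mathbb R^d$ is a positive constant plus a nonnegative, smooth, compactly supported function. An inequality between finite measures holds if it holds on all test functions.

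**Assumption 1 (Low effective dimension).** $f(x)=\tilde f(Bx)$ for some $B\in\mathbb R^{d\times n}$ and some Borel function $\tilde f$.

Let $G$ be standard Gaussian in $\mathbb R^n$. Then $A\mathbf y$ has the law of $\sigma G$, where $\sigma=\|\mathbf y\|/\sqrt n$. An embedded bandit therefore chooses only a *scale* $\sigma$, and samples from
$$\mu_\sigma=\text{the law of }B\,\mathcal P_{\mathcal X}(\sigma G).$$
Clipping cannot be neglected: in the experiments of Al-Dujaili and Suresh, the largest available scale is about $1$ by default and exceeds $10$ in other configurations.

For a test function $\phi$ and a scale $\sigma>0$, define the smooth function
$$p(\tau)=\mathbb E\,\phi\big(B\,\mathcal P_{\mathcal X}(e^\tau\sigma G)\big).\tag{1}$$
The first lemma is an instance of generalized unimodality (Olshen and Savage 1970).

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on an interval (possibly a point) with midpoint $\bar x_i$. For every set $S$ of indices,*
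$$\sum_{i\in S}\mathbb E\big[(X_i-\bar x_i)\,b_i\cdot\nabla\phi(BX)\big]\ge-d\,\mathbb E\phi(BX).$$

*Proof.* Condition on the coordinates outside $S$. Then $BX=w+Y$, where $w$ is fixed and $Y=B_S(X-\bar x)$. By Prékopa's theorem, $Y$ has an even log-concave density $\psi$ on a subspace of dimension $k\le d$. Hence
$$e^{k\tau}\,\mathbb E\phi(w+e^\tau Y)=\int\phi(w+y)\,\psi(e^{-\tau}y)\,dy$$
is nondecreasing in $\tau$. Differentiate at $0$. ∎

**Theorem 1 (Cost of overshooting).** *For every Borel set $S$, the function $\sigma\mapsto\sigma^d\mu_\sigma(S)$ is nondecreasing.*

*Proof.* A centered Gaussian variable is a mixture of uniform variables on intervals $[-\rho,\rho]$. For each coordinate, condition on $\rho$ and on whether, and on which side, the coordinate is clipped. It is then either constant or uniform on a centered interval. Averaging Lemma 1, applied to all indices, gives $p'(0)\ge-d\,p(0)$ for every $\sigma$. ∎

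Theorem 1 says that it suffices to guess the best scale to relative precision $1/d$. We will show that precision $1/\sqrt d$ suffices if one guesses on both sides.

## BlindHunter

The baseline spreads its evaluations evenly over the logarithm of the norm. It uses no function values and does not need to know $d$.

> **Algorithm 1: BlindHunter**
>
> **Input:** norms $0<r\le R$.
>
> **Initialization:** evaluate $f(0)$.
>
> 1. **while** evaluations remain **do**
> 2. &emsp;Pick $\mathbf y$ with $\log\|\mathbf y\|$ uniform on $[\log(r/2),\log(2R)]$.
> 3. &emsp;Draw a fresh $A$ and evaluate $f(\mathcal P_{\mathcal X}(A\mathbf y))$.
> 4. **return** the best point found.

## Theoretical Analysis

The main step is a second-order counterpart of Theorem 1.

**Lemma 2.** *For all $n$, $B$, $\sigma$ and $\phi$, the function (1) satisfies $p''\ge-C\,(p'+8d\,p)$.*

*Proof.* See the supplemental material. ∎

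**Theorem 2 (Three-scale inequality).** *There is a universal $c_0\in(0,\log2]$ such that, for all $n$, all $B\in\mathbb R^{d\times n}$, all $\sigma>0$ and all Borel sets $S$,*
$$\mu_\sigma(S)\le\mu_{\sigma e^{t}}(S)+\mu_{\sigma e^{-t}}(S)\qquad\text{whenever }0\le t\le c_0/\sqrt d.$$

*Proof.* With $C$ from Lemma 2, put $q(\tau)=e^{C\tau/2}p(\tau)$ and $k=\sqrt{8Cd}$. Then $q''+k^2q\ge0$. For $0\le t\le\pi/k$,
$$q(t)+q(-t)-2\cos(kt)\,q(0)=\frac1k\int_{-t}^t\sin\big(k(t-|u|)\big)\,(q''+k^2q)(u)\,du\ge0.$$
Thus $p(t)+p(-t)\ge2e^{-Ct/2}\cos(kt)\,p(0)$. This is at least $p(0)$ when $t\le c_0/\sqrt d$ and $c_0$ is small enough. ∎

The inequality has no additive error. It therefore applies to the very rare events on which a search for an optimum depends.

**Theorem 3.** *Let $f$ satisfy Assumption 1, let $\epsilon>0$, and let $\mathcal A$ be an embedded bandit, which may depend on $f$ and $\epsilon$.*

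*(a) If $\mathcal A$ uses norms in $\{0\}\cup[r,R]$, then*
$$\mathbb E\,T_\epsilon(\text{BlindHunter})\le C\sqrt d\,\log(4R/r)\;\mathbb E\,T_\epsilon(\mathcal A).$$

*(b) If $f$ is $L$-Lipschitz, $\mathcal A$ uses norms in $[0,R]$, and $r=\epsilon/L\le R$, then the same bound holds with $T_{2\epsilon}$ on the left.*

*Proof.* (a) Assume $f(0)>f^*+\epsilon$, since otherwise BlindHunter succeeds at once. Let $S=\{\tilde f\le f^*+\epsilon\}$, and let $p^*$ be the supremum of $\mu_\sigma(S)$ over $\sigma\sqrt n\in[r,R]$. Given the past, each evaluation of $\mathcal A$ succeeds with probability at most $p^*$. Hence $\mathbb ET_\epsilon(\mathcal A)\ge1/p^*$.

Integrating Theorem 2 over $t$ gives, for each such $\sigma$,
$$\frac{c_0}{\sqrt d}\,\mu_\sigma(S)\le\int_{\sigma/2}^{2\sigma}\mu_u(S)\,\frac{du}u.$$
So each round of BlindHunter succeeds independently with probability at least $c_0p^*/(\sqrt d\log(4R/r))$. This proves (a).

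(b) Assume $f(0)>f^*+2\epsilon$. If $\mathcal P_{\mathcal X}(w)$ is $\epsilon$-optimal, then $\|w\|\ge\|\mathcal P_{\mathcal X}(w)\|>r$. At such a point $w$, the density of $\sigma G$ increases with $\sigma$ as long as $\sigma\sqrt n\le r$. Norms below $r$ therefore also succeed with probability at most $p^*$, and the proof of (a) applies. ∎

EmbeddedHunter searches $[-d/\eta,d/\eta]^d$ for a parameter $\eta\in(0,1)$, so $R=d^{3/2}/\eta$. The factor in (b) is then $C\sqrt d\log(4Ld^{3/2}/(\eta\epsilon))$, whatever the ambient dimension and the parameters of its tree.

## Worst-Case Analysis

Call an embedded bandit *non-adaptive* if its sequence $(\mathbf y_t)$ is drawn in advance, from a law that does not depend on the objective. The sequence may vary with time and may use any norms. Let $2r\le R\le\sqrt n/2$. For $s\sqrt n\in[r,R]$, define
$$f_s(x)=\|(x_1,\dots,x_d)-s\mathbf 1\|,\qquad\epsilon_s=\frac{s}{4\sqrt d}.$$
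These functions are convex and $1$-Lipschitz.

**Theorem 4.** *There is a single embedded bandit $\mathcal A$, with norms in $\{0\}\cup[r,R]$, with the following property. For every non-adaptive $\mathcal A'$ there is an $s$ such that, on $f_s$,*
$$\mathbb E\,T_{\epsilon_s}(\mathcal A')\ge\tfrac1{10}\sqrt d\,\log(R/r)\;\mathbb E\,T_{\epsilon_s}(\mathcal A).$$

*Proof.* Let $\mathcal B\subset\mathbb R^d$ be the ball with center $\mathbf 1$ and radius $1/(4\sqrt d)$. Let $q(u)$ be its probability under $\mathcal N(0,u^2I_d)$. Since $s\mathcal B$ lies in the open cube, an evaluation at scale $\sigma$ succeeds with probability $q(\sigma/s)$.

The algorithm $\mathcal A$ reads $s$ from $f_s(0)=s\sqrt d$ and then always uses $\sigma=s$. Its expected time is at most $2/q(1)$.

The integral of the $\mathcal N(0,u^2I_d)$ density at $x$ against $du/u$ equals $\Gamma(d/2)/(2\pi^{d/2}\|x\|^d)$. For $x\in\mathcal B$, write $\|x\|=t\sqrt d$, so that $|t-1|\le1/(4d)$. By Stirling's bound, the ratio of this integral to the density at $u=1$ is
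$$\tfrac12\Gamma(d/2)(2e/d)^{d/2}\,e^{d((t^2-1)/2-\log t)}\le\sqrt{\pi/d}\;e^{1/(6d)+1/(8d)}\le\frac{5}{2\sqrt d}.$$
Hence $\int_0^\infty q(u)\,du/u\le5q(1)/(2\sqrt d)$.

Now draw $s$ log-uniformly from its range. Each evaluation of $\mathcal A'$ succeeds with probability at most $\bar q=5q(1)/(2\sqrt d\log(R/r))$. By the union bound, its expected time, averaged over $s$, is at least $\sum_{v\ge0}(1-v\bar q)_+\ge1/(2\bar q)$. The claim follows. ∎

## Conclusion

When every evaluation uses a fresh Gaussian embedding, the largest possible gain from adaptivity is $\Theta(\sqrt d\log(R/r))$ for $2r\le R\le\sqrt n/2$. The upper bound holds for all ranges of norms, and its constant has not been optimized. A method based on Gaussian embeddings can exceed this gain only by leaving the model, for example by reusing a matrix or by moving the center of the embedding.

## Supplemental Material

This supplement proves Lemma 2. Differentiating the densities of all the coordinates would cost a factor $n$. Instead, we differentiate the densities of only a small set $I$ of coordinates. The motion of the others is absorbed by a random set $K$ of coordinates that lie well inside the box. Since $\phi$ may concentrate on a rare event, every estimate must hold after weighting by $\phi$.

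We use the function $H(x)=\sqrt{1+x^2}-1$. It is even and convex, and
$$H(x)\le\min(x^2,|x|)\le3H(x),\qquad H(\ell x)\le\ell^2H(x)\quad(\ell\ge1).$$

### A.1 Normalization

Since $\sigma$ is arbitrary, it suffices to work at $\tau=0$. We reduce to
$$p(\tau)=\mathbb E\,\phi(B[e^\tau Z]),$$
where $[\cdot]$ clips to $[-a,a]$, $a\ge1$, and the $Z_i$ are independent with a common density $\gamma$.

*Case A: $\sigma\le1$.* Absorb $\sigma$ into $B$. Take $a=1/\sigma$ and let $\gamma$ be the standard Gaussian density.

*Case B: $\sigma>1$.* Fix a smooth even function $\zeta\not\equiv0$ that vanishes on $[-2,2]$ and has $0\le\zeta''\le1$. Keep coordinate $i$ with probability $e^{-\zeta(\sigma G_i)}$. The discarded coordinates stay clipped for $|\tau|<\log2$, so conditioning on them only translates $\phi$. As Lemma 2 is linear in $p$, it suffices to prove it conditionally. We then have $a=1$ and $\gamma(z)\propto e^{-z^2/(2\sigma^2)-\zeta(z)}$.

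Write
$$F=\phi(B[Z]),\qquad V_i=Z_i1\{|Z_i|<a\},\qquad e_i=\operatorname{sign}(Z_i)1\{|Z_i|\ge a\},$$
and let $\nabla\phi$ stand for $\nabla\phi(B[Z])$. Then $p'(0)=\mathbb E[BV\cdot\nabla\phi]$. Put
$$D=p'(0)+8d\,p(0).$$
The density $\gamma$ is even and unimodal, so the proof of Theorem 1 gives $D\ge7d\,p(0)$. We must show that $p''(0)\ge-CD$.

Define a cutoff $\chi$ and two probability densities by
$$w(z)=\frac{(a^2/4-z^2)_+}{a},\qquad\chi=1-e^{-w^2},\qquad\omega\propto\gamma\chi^3,\qquad\nu\propto\gamma(1-\chi^3).$$
Both densities are even and $C^2$. Let $H_a(x)=a^2H(x/a)\ge H(x)$. We need three properties.

**(P1)** On $(-a/2,a/2)$, we have $0\le(-\log\omega)''\le C/\chi$.

On this interval $|w'|\le1$ and $w''=-2/a$. The function $w\mapsto\log(1-e^{-w^2})$ is increasing and concave, and its first two derivatives are bounded in absolute value by $C/\chi$. The chain rule gives (P1).

**(P2)** If $\xi\sim\omega$, then $cH(x)\le\log\mathbb Ee^{x\xi}\le\frac32H_a(x)$.

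Since $\omega\le C$, we have $\mathbb E|\xi|\ge c$, and $\mathbb Ee^{x\xi}\ge\cosh(x\mathbb E|\xi|)$ gives the lower bound. Also $|\xi|\le a/2$, and in Case A, $|\xi|$ is stochastically smaller than $|G_1|$. So in both cases $\log\mathbb Ee^{x\xi}\le\frac12\min(x^2,a|x|)$.

**(P3)** We have $|(\log\nu)''|\le C$, and $\nu([z,\infty))\le Ca\,\nu(z)$ for $0\le z\le a$. Moreover,
$$\beta:=\frac{a^2\nu(a)}{\nu([a,\infty))}\le Ca^3,\qquad\mathbb E_\nu\big[Z^2\mid|Z|\ge a\big]\le Ca^2.$$

The first bound follows from $1-\chi^3=e^{-w^2}(1+\chi+\chi^2)$. In Case A, $\nu$ is proportional to $e^{-z^4/a^2}(1+\chi+\chi^2)$ on $[-a/2,a/2]$ and is Gaussian outside. It is therefore nonincreasing on $[0,\infty)$, and the other bounds follow from Gaussian tail estimates. In Case B they hold because $\nu\ge c$ on $[-2,2]$ and $\nu\le Ce^{-\zeta}$.

### A.2 Log-Concave Estimates

The following facts are standard in nature, and we include short proofs.

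**Lemma 3.** *Let $Y$ have an even, log-concave, compactly supported density $\psi=e^{-g}$ on a space of dimension at most $d$. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot Y}$.*

*(a) $\mathbb Ee^{(g(Y)-g(0))/2}\le2^d$.*

*(b) $\theta\cdot y-2\Lambda(\theta)\le g(y)-g(0)+2d$ for all $\theta$ and $y$.*

*(c) If $\lambda=\nabla g(y)$, then $g(y)-g(0)\le\lambda\cdot y$ and $2\Lambda(\lambda/2)\le\lambda\cdot y+2d$.*

*Proof.* A log-concave function $h$ satisfies
$$\sqrt{h(y)}\int\sqrt h\le\int h\big(\tfrac{y+u}2\big)\,du\le2^d\int h.$$
Taking $h=\psi$ and $y=0$ gives (a). For (b), take $h(u)=\psi(u)e^{\theta\cdot u}$. Since $\psi\le\psi(0)$, we have $\int\sqrt h\ge\psi(0)^{-1/2}\,\mathbb Ee^{\theta\cdot Y/2}\ge\psi(0)^{-1/2}$, and (b) follows.

The first part of (c) is convexity. Convexity and $g(y)\ge g(0)$ also give $\lambda\cdot u\le g(u)-g(0)+\lambda\cdot y$ for all $u$. Now apply (a). ∎

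### A.3 Domination by a Random Set of Columns

A *profile* is a vector $h$ of the form $h_i=\min\{1,\sum_kc_kH(b_i\cdot\theta_k)\}$, with finitely many $c_k\ge0$ and $\theta_k\in\mathbb R^d$. Write $h(S)=\sum_{i\in S}h_i$, and define
$$N_\kappa(S)=\sup_h\,[h(S)-\kappa h(S^c)]\ge0.$$
Adding one index to $S$ increases $N_\kappa(S)$ by an amount in $[0,1+\kappa]$.

**Lemma 4.** *(a) Every $S$ has a subset $I$ with $|I|\le2N_\kappa(S)$ such that, for all $\theta$,*
$$\sum_{i\in S\setminus I}H(b_i\cdot\theta)\le2\kappa\sum_{j\notin S}H(b_j\cdot\theta).$$

*(b) For each $\alpha_0<1$ there is a constant $C_0$ with the following property. If $S$ contains each index independently with probability at most $\alpha\in(0,\alpha_0]$, and $\kappa=C_0\sqrt\alpha$, then $\mathbb EN_\kappa(S)\le\kappa d$.*

The duality and rounding below follow the pattern of Nikishin–Maurey factorization (Maurey 1974). They are combined with a PAC-Bayesian argument (Catoni 2007) and the leave-one-out bound on leverage scores of Cohen et al. (2015).

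*Proof.* (a) For finitely many $\theta_k$, minimize $\sum_{i\in S}(1-x_i)$ over $x\in[0,1]^S$ subject to
$$\sum_{i\in S}x_iH(b_i\cdot\theta_k)\le\kappa\sum_{j\notin S}H(b_j\cdot\theta_k)\quad\text{for all }k.$$
By linear programming duality, the minimum equals the maximum over $c_k\ge0$ of $\sum_{i\in S}\min(1,y_i)-\kappa\sum_{j\notin S}y_j$, where $y_i=\sum_kc_kH(b_i\cdot\theta_k)$. This is at most $N_\kappa(S)$. By compactness, a single $x$ of cost at most $N_\kappa(S)$ satisfies the constraint for every $\theta$. Take $I=\{i:x_i<1/2\}$.

(b) Put $\varphi_i(\theta)=\min\{1,(b_i\cdot\theta)^2\}$ and $\Phi_\theta(S)=\sum_{i\in S}\varphi_i(\theta)$.

*Rounding.* Given a profile $h$, take independent inverse Gaussian variables $T_k\ge0$ with $\mathbb Ee^{-T_kx^2}=e^{-c_kH(x)}$. Take independent standard Gaussians $g_k$, and let $\Theta=\sum_k\sqrt{T_k}\,g_k\theta_k$. Up to universal factors,
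$$\mathbb E\varphi_i(\Theta)\asymp\mathbb E\big[1-e^{-\sum_kT_k(b_i\cdot\theta_k)^2}\big]=1-e^{-y_i}\asymp h_i.$$
It therefore suffices to find $C_1=C_1(\alpha_0)$ such that
$$\mathbb E\sup_\theta\big[\Phi_\theta(S)-C_1\sqrt\alpha\,\Phi_\theta(S^c)\big]\le C_1\sqrt\alpha\,d.\tag{2}$$

*A prior.* Let $s=(1-\alpha_0)/4$, $\varepsilon=s\sqrt\alpha/8$ and $t>0$. For a set $M$, put $\Sigma_M=(t^2I_d+\sum_{i\in M}b_ib_i^\top)^{-1}$. Define two laws on pairs $(M,\theta')$:

- Under $\mathsf P$, the set $M$ contains each index independently with probability $\varepsilon$, and $\theta'\sim\mathcal N(0,\Sigma_M)$.
- Under $\mathsf Q_\theta$, the set $M$ is sampled in the same way, but only from the *eligible* indices, those with $|b_i\cdot\theta|\le1$. Then $\theta'\sim\mathcal N(\theta,\Sigma_M)$.

For $\|\theta\|^2\le1/t$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathsf Q_\theta\|\mathsf P)\le2\varepsilon\big(\Phi_\theta(S)+\Phi_\theta(S^c)\big)+t.$$
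Symmetry of the Gaussian and Jensen's inequality give
$$\tfrac12\varphi_i(\theta)\le\mathbb E_{\mathsf Q_\theta}\varphi_i(\theta')\le\varphi_i(\theta)+l_i,$$
where $l_i=\mathbb E_{\mathsf Q_\theta}\min(1,b_i^\top\Sigma_Mb_i)$ for eligible $i$, and $l_i=0$ otherwise. By the Sherman–Morrison formula, $\min(1,b_i^\top\Sigma_Mb_i)\le2b_i^\top\Sigma_{M\cup\{i\}}b_i$. The right side is independent of the event $i\in M$. Hence
$$\sum_il_i\le\frac2\varepsilon\,\mathbb E_{\mathsf Q_\theta}\sum_{i\in M}b_i^\top\Sigma_Mb_i\le\frac{2d}\varepsilon.$$

*Change of measure.* Let $\mathcal Z=\mathbb E_{\mathsf P}\exp(s\Phi_{\theta'}(S)-\alpha\Phi_{\theta'}(S^c))$. Our choice of $s$ gives $\alpha e^s+(1-\alpha)e^{-\alpha}\le1$. Since $0\le\varphi_i\le1$, it follows that $\mathbb E\mathcal Z\le1$, and so $\mathbb E\log\mathcal Z\le0$. The Donsker–Varadhan inequality gives, simultaneously for all $\|\theta\|^2\le1/t$,
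$$\tfrac s2\Phi_\theta(S)-\alpha\Phi_\theta(S^c)-\frac{2\alpha d}\varepsilon\le\log\mathcal Z+2\varepsilon\big(\Phi_\theta(S)+\Phi_\theta(S^c)\big)+t.$$
Use $2\varepsilon\le s/4$, take the supremum and the expectation, and let $t\downarrow0$. This proves (2). ∎

### A.4 The Effect of Weighting by the Test Function

**Lemma 5.** *There are marks $m_i\in\{0,1\}$ such that the pairs $(Z_i,m_i)$ are i.i.d., $m_i=1$ whenever $|Z_i|>a/4$, and $\Pr(m_i=1)\le\min(1-c,Ce^{-ca^2})$. Moreover:*

*(a) If $\Psi(m)$ changes by at most $1$ when one mark changes, then $\operatorname{Cov}(F,\Psi(m))\le CD/a^2$.*

*(b) $\sum_i\mathbb E[\chi^3(Z_i)Z_i\,b_i\cdot\nabla\phi]\le CD$.*

*Proof.* Write $Z_i=\rho_iU_i$, where $\rho_i>0$ and $U_i$ is independent of $\rho_i$ and uniform on $[-1,1]$. The density of $\rho_i$ is $-2\rho\gamma'(\rho)$. Let $\Pi_i$ be the point $[Z_i]$ if $Z_i$ is clipped, and the centered interval of radius $\min(\rho_i,a)$ otherwise.

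Next, *cut* $\Pi_i$ a total of $k_i$ times. A cut splits the current interval at an independent uniform point and keeps the part containing $[Z_i]$. In Case A, $k_i=0$. In Case B, $k_i$ is independent and uniform on $\{0,1,2\}$. For the resulting interval, set $m_i=1\{\Pi_i\not\subset[-a/4,a/4]\}$.

In Case A, $m_i=1\{\rho_i>a/4\}$. In Case B, two cuts give $m_i=0$ with probability at least $c$. This proves the bound on $\Pr(m_i=1)$.

Given the intervals, the $[Z_i]$ are independent and uniform on them. With $\bar x_i$ the midpoint of $\Pi_i$, let
$$\Delta_i=\mathbb E\big[([Z_i]-\bar x_i)\,b_i\cdot\nabla\phi\mid\Pi_1,\dots,\Pi_n\big].$$
Given $Z_i$, each cut halves the expectation of $[Z_i]-\bar x_i$. Hence $\sum_i\mathbb E[2^{k_i}\Delta_i]=p'(0)$. Lemma 1, applied to $S=\{i:\Delta_i<0\}$, gives $\sum_i\mathbb E(\Delta_i)_-\le d\,p(0)$. Since $1\le2^{k_i}\le4$,
$$\sum_i\mathbb E|\Delta_i|\le D.\tag{3}$$

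Fix $i$ and condition on the other intervals. Let $q(x)$ be the conditional mean of $F$ when $[Z_i]$ is set to $x$. We claim that, conditionally,
$$|\operatorname{Cov}(q([Z_i]),m_i)|\le Ca^{-2}\,\mathbb E|\Delta_i|,\qquad\big|\mathbb E[\chi^3(Z_i)Z_i\,q'(Z_i)]\big|\le C\,\mathbb E|\Delta_i|.\tag{4}$$
Part (b) follows from (3) and (4). So does part (a), because the martingale expansion of $\Psi-\mathbb E\Psi$ is $\sum_ic_i(m_1,\dots,m_{i-1})(m_i-\mathbb Em_i)$ with $|c_i|\le1$.

*Proof of (4) in Case A.* Let $P(\rho)=\mathbb Eq([\rho U_i])$, so that $\rho P'(\rho)=\mathbb E[\Delta_i\mid\rho_i=\rho]$. The density of $\rho_i$ is proportional to $\rho^2e^{-\rho^2/2}$. By Hoeffding's covariance identity, the covariance equals $\int P'(\rho)k(\rho)\,d\rho$, where
$$k(\rho)=\Pr\big(\rho_i\le\min(\rho,a/4)\big)\Pr\big(\rho_i>\max(\rho,a/4)\big).$$
We have $\Pr(\rho_i\le x)\le C\min(1,x^3)$ and $\Pr(\rho_i>x)\le C(1+x)e^{-x^2/2}$. Also, $(1+x)^3e^{-x^2/2}$ is decreasing up to a constant factor. Together these give $k(\rho)\le Ca^{-2}\rho^3e^{-\rho^2/2}$, which proves the first bound.

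Both $\gamma\chi^3$ and $\gamma(1-\chi^3)$ are nonincreasing on $[0,\infty)$. So $\gamma\chi^3$ is a mixture of centered uniform densities, with a mixing measure dominated by the law of $\rho_i$. The second expectation in (4) is the integral of $\rho P'(\rho)$ against that measure, which proves the second bound.

*Proof of (4) in Case B.* Both quantities have the form $\int_{-1}^1q''k$, where $k(\pm1)=0$, $|k''|\le C$, and $|k'''|\le C$ on $(1/2,1)$. For the first, take $k(x)=\mathbb E[(m_i-\mathbb Em_i)([Z_i]-x)_+]$, and use symmetry and the fact that $m_i=1$ when $|Z_i|>1/4$. For the second, take $k(x)=\int_x^1z\chi^3(z)\gamma(z)\,dz$.

Thus $\tilde k=k/(1-x)$ vanishes at $-1$ and has bounded first and second derivatives. By Taylor's formula,
$$k(x)=\tilde k'(-1)(1+x)(1-x)+\int_{-1}^1(x-l)_+(1-x)\,\tilde k''(l)\,dl.$$
On the event $\Pi_i=[l,1]$, integration by parts gives
$$\int_l^1(x-l)(1-x)\,q''(x)\,dx=2(1-l)\Delta_i.$$
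The interval $[-1,1]$ occurs with probability at least $c$. The intervals $[l,1]$ occur, after one cut, with density at least $c(1-l)$ in $l$. Therefore $|\int q''k|\le C\,\mathbb E|\Delta_i|$. ∎

### A.5 Proof of Lemma 2

**Step 1: Splitting the coordinates.** Let $u_i$ be uniform on $[0,1]$, independent of each other and of everything else. Define
$$K=\{i:u_i<\chi^3(Z_i)\}.$$
Given $K$, the coordinates are independent, with density $\omega$ on $K$ and $\nu$ elsewhere. Define also
$$S_0=\{i:m_i=1\text{ or }u_i\ge\chi^3(a/4)\},\qquad S_t=\{i:m_i=1,\ u_i<t^{-3}\}\quad(t\ge1).$$
Then $K^c\subset S_0$. The probability $\alpha=\Pr(i\in S_0)$ is at most $\min(1-c,Ce^{-ca^2})$, and $\Pr(i\in S_t)\le\alpha t^{-3}$. Let $\kappa=C_0\sqrt\alpha$ as in Lemma 4(b), so that $\kappa a^6\le C$. Put
$$\Xi=N_\kappa(S_0)+\int_1^\infty N_{\kappa t^{-3/2}}(S_t)\,dt.$$
Lemma 4(b) gives $\mathbb E\Xi\le3\kappa d$. Changing $m_i$ changes $\Xi$ by at most $(1+\kappa)u_i^{-1/3}$, which has bounded mean. Applying Lemma 5(a) to $\mathbb E[\Xi\mid m]$ gives
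$$a^2\,\mathbb E[F\Xi]\le CD.\tag{5}$$

By Lemma 4(a), there is a partition $K^c=I\cup J$, depending only on $K$, such that
$$|I|\le2\Xi,\qquad\sum_{i\in J}H(b_i\cdot\theta)\le2\kappa\sum_{j\in K}H(b_j\cdot\theta)\quad\text{for all }\theta.\tag{6}$$
In particular, the columns indexed by $J$ lie in $E=\operatorname{span}\{b_j:j\in K\}$.

For $j\in K$, we have $1/\chi(Z_j)\le C$ if $m_j=0$, and $1/\chi(Z_j)\le u_j^{-1/3}$ in any case. Hence (P1) gives, for every profile $h$,
$$\sum_{j\in K}h_j\,(-\log\omega)''(Z_j)\le C\Big(h(K)+\int_1^\infty h(S_t)\,dt\Big)\le C\big(h(K)+\Xi\big).\tag{7}$$
The last step uses the definition of $N_{\kappa t^{-3/2}}(S_t)$ and the bound $h(K^c)\le\kappa h(K)+\Xi$.

**Step 2: The second derivative.** Condition on $K$. The vector $Y=B_KZ$ has an even, log-concave, compactly supported $C^2$ density $\psi=e^{-g}$ on $E$. Put
$$\lambda=\nabla g(Y),\qquad\mathcal E=\lambda\cdot Y,\qquad W=Y+B_JV.$$
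If $E=\{0\}$, all three are zero.

The coordinates in $K$ are not clipped for $|\tau|<\log2$. After a change of variables, the conditional version of $p(\tau)$ is
$$\mathbb E\int_E\phi(x+B_I[Z])\;e^{-\tau\dim E}\,\psi\big(e^{-\tau}(x-B_J[e^\tau Z])\big)\prod_{i\in I}\frac{e^{-\tau}\nu(e^{-\tau}Z_i)}{\nu(Z_i)}\;dx.\tag{8}$$

For $Z_i\sim\nu$ and a $C^2$ function $q$, the first two derivatives of $\mathbb Eq([e^\tau Z_i])$ at $0$ are
$$\mathbb E[V_iq']\qquad\text{and}\qquad\mathbb E[V_i^2q''+(V_i-\beta e_i)q'],$$
with $q'$ and $q''$ evaluated at $[Z_i]$. The term containing $\beta$ comes from the moving endpoints $\pm ae^{-\tau}$. By independence, we may therefore differentiate (8) twice as if $[e^\tau Z_i]$ had velocity $V_i$ and acceleration $V_i-\beta e_i$. The argument of $\psi$, which equals $Y$ at $\tau=0$, then has velocity $-W$ and acceleration $Y+B_J(V+\beta e)$.

Apply $(e^l)''\ge l''e^l$ to the factor multiplying $\phi$ in (8). Where that factor vanishes, its second derivative is nonnegative. By (P3) and evenness, $|(z\partial_z)^2\log\nu|\le Cz^2$. Averaging over $K$ gives
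$$-p''(0)\le\mathbb E\Big[F\Big(C\sum_{i\in I}Z_i^2+\mathcal E+\lambda\cdot B_J(V+\beta e)+W^\top\nabla^2g(Y)\,W\Big)\Big].\tag{9}$$
It remains to bound each of the four terms by $CD$.

**Step 3: The first two terms.** When $Z_i$ is clipped, $F$ depends on it only through its sign. So (P3), (5) and (6) give
$$\mathbb E\Big[F\sum_{i\in I}Z_i^2\Big]\le Ca^2\,\mathbb E[F|I|]\le CD.$$
Integration by parts in $Y$ and Lemma 5(b) give
$$\mathbb E[F\mathcal E]\le d\,p(0)+\mathbb E[Y\cdot\nabla\phi]\le CD.\tag{10}$$
For later use, Lemma 3(c) and (P2) give the first inequality below. The second then follows from (6) and (10).
$$\sum_{j\in K}H(b_j\cdot\lambda)\le C(\mathcal E+d),\qquad\mathbb E\Big[F\sum_{i\in J}H(b_i\cdot\lambda)\Big]\le C\kappa D.\tag{11}$$

**Step 4: The third term.** Let $o$ be an odd function with $|o|\le\ell$, where $\ell=a+\beta\le Ca^3$. We claim that there is a variable $Q_o\ge0$, depending only on $K$ and $Z_J$, such that
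$$\theta\cdot B_J\,o(Z)\le Q_o+C\sum_{j\in K}H(b_j\cdot\theta)\quad\text{for all }\theta,\qquad\mathbb E[FQ_o]\le CD.\tag{12}$$

Define the convex function
$$Q(x)=\sup_\theta\sum_{i\in J}\big[x_i\,b_i\cdot\theta-12H(b_i\cdot\theta)\big],$$
and let $Q_o=Q(o(Z)/\ell)$. The first part of (12) follows by using $\ell\theta$ in the supremum, together with (6) and $\kappa\ell^2\le C$.

For the second part, condition on $K$ and $Z_I$. Let $\xi$ be uniform on $[-2,2]^J$. Each of its coordinates has log-moment generating function at most $6H$, so Lemma 3(a,b) gives $\mathbb Ee^{Q(\xi)/2}\le e^{2d}$. Since $\mathbb E[\xi\mid\operatorname{sign}\xi]=\operatorname{sign}\xi$, Jensen's inequality gives the same bound for a uniform sign vector.

Given $Z$, draw independent signs $O_i$, $i\in J$, with means $o(Z_i)/\ell$. Marginally, $O$ is a uniform sign vector. Let $\bar F=\mathbb E[F\mid O]$. Convexity of $Q$ and the entropy inequality give
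$$\mathbb E[FQ_o]\le\mathbb E[\bar FQ(O)]\le4d\,\mathbb EF+2\operatorname{Ent}(\bar F),\tag{13}$$
where $\operatorname{Ent}(\bar F)=\mathbb E[\bar F\log(\bar F/\mathbb E\bar F)]$.

Let $\hat F=\mathbb E[F\mid Z_J]$, and let $\mathbb E_i$ integrate over $Z_i$ alone. Tensorize the entropy, bound each two-point entropy by the corresponding $\chi^2$-divergence, and apply Cauchy–Schwarz. This gives
$$\operatorname{Ent}(\bar F)\le\sum_{i\in J}\mathbb E\,\frac{\mathbb E[O_iF\mid O_{-i}]^2}{\mathbb E[F\mid O_{-i}]}\le\sum_{i\in J}\mathbb E\,\frac{\big(\mathbb E_i[\hat F\,o(Z_i)/\ell]\big)^2}{\mathbb E_i\hat F}.$$
The derivative $\partial_i\hat F$ vanishes for $|Z_i|>a$. For $|Z_i|<a$ it equals $\mathbb E[F\,b_i\cdot\lambda\mid Z_J]$, by integration by parts in $Y$. Since $o$ is odd, the tail bound in (P3) gives
$$\big|\mathbb E_i[\hat F\,o(Z_i)/\ell]\big|\le\min\big(\mathbb E_i\hat F,\ Ca\,\mathbb E_i|\partial_i\hat F|\big).$$
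Now use $\min(1,x^2)\le3H(x)$ and Jensen's inequality under the measure weighted by $F$. The $i$th summand is then at most $Ca^2\,\mathbb E[FH(b_i\cdot\lambda)]$. Removing the conditioning and using (11) and (13), we obtain
$$\mathbb E[FQ_o]\le4d\,p(0)+Ca^2\kappa D\le CD.$$
This proves (12).

Taking $o(Z)=V+\beta e$ and $\theta=\lambda$ in (12), and using (10) and (11), bounds the third term of (9) by $CD$.

**Step 5: The fourth term.** If $U$ is a fixed vector with $B_KU=W$, then
$$W^\top\nabla^2g(Y)\,W\le\mathbb E\Big[\sum_{j\in K}U_j^2\,(-\log\omega)''(Z_j)\;\Big|\;K,Y\Big].\tag{14}$$
Indeed, differentiating the marginal density twice shows that the right side exceeds the left by the conditional variance of $\sum_jU_j(\log\omega)'(Z_j)$ (compare Ball, Barthe, and Naor 2003). We may choose $U$ as a function of $(K,Y,Z_{K^c})$, and we do so as follows.

Apply Lemma 3(b,c) and (P2) to $Y$, and apply (12) with $o(Z)=V$. For a universal constant $M$ and all $\theta$, these give
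$$\theta\cdot W\le Q^*+M\sum_{j\in K}H_a(b_j\cdot\theta),$$
where $Q^*=\mathcal E+2d+Q_o$ satisfies $\mathbb E[FQ^*]\le CD$. Hence $\theta\cdot W-2M\sum_{j\in K}H_a(b_j\cdot\theta)$ attains its maximum over $\theta\in E$, and the maximum is at most $Q^*$.

At the maximizer, put
$$x_i=b_i\cdot\theta/a,\qquad h_i=\min(1,H(x_i)),\qquad U_j=2Ma\,H'(x_j).$$
Then $h$ is a profile, and stationarity gives $B_KU=W$. The maximum equals $2Ma^2\sum_{j\in K}(x_jH'(x_j)-H(x_j))$. The elementary bounds
$$xH'-H=\frac H{1+H}\ge\tfrac12\min(1,H),\qquad(H')^2\le2\min(1,H)$$
show that $Ma^2h(K)\le Q^*$ and $U_j^2\le8M^2a^2h_j$.

Insert these bounds into (14) and use (7). Since $F$ is a function of $(K,Y,Z_{K^c})$,
$$\mathbb E\big[F\,W^\top\nabla^2g(Y)\,W\big]\le C\,\mathbb E\big[F\,(Q^*+a^2\Xi)\big]\le CD,$$
where the last step uses (5). All four terms of (9) are thus at most $CD$, which proves Lemma 2. ∎
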